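\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Exact linear stability threshold of synchrony in large random neuronal networks with fixed in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear stability of the synchronous state is determined, in the limit of many neurons, for random networks in which each neuron has a fixed number $K_e\ge2$ of excitatory and $K_i\ge2$ of inhibitory inputs. The neurons are identical and finite-dimensional, and they respond differentiably and non-trivially to the timing of both kinds of pulses. We prove that the largest modulus of a non-uniform Floquet multiplier converges in probability to an explicit value, fixed by two single-neuron transfer functions. Neither large connectivity nor narrow pulses are required. For exponential pulses, stability against non-uniform perturbations reduces to two inequalities. In this case we also prove that the leading non-uniform mode is completely delocalized, with components that are asymptotically Gaussian and independent of the local wiring.
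\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Pulse-coupled oscillators are a standard description of spiking neurons, and the first question about any such network is whether its units can keep firing together. For all-to-all coupling the answer is well understood, both for $\delta$-pulses~\cite{MS} and for pulses of finite width~\cite{VAE,Olmi}, because permutation symmetry reduces the problem to a few dimensions. Cortical models, however, are usually sparse: each neuron receives a fixed number of randomly chosen excitatory and inhibitory connections~\cite{Brunel}. The synchronous state still exists, but its stability now depends on a large non-normal random matrix. Purely inhibitory $\delta$-pulses can be handled by positivity arguments~\cite{TW}, which are lost when excitation and inhibition compete.

Afifurrahman, Ullner and Politi~\cite{AUP} constructed the stability matrix for two populations with different pulse-widths, and left its spectral problem open. Their simulations raised three questions. The first is the value of the maximal Floquet exponent, since the conditional exponent of a single driven neuron can even have the wrong sign. The second is whether an apparent singularity in its dependence on the pulse-width is real. The third is what distinguishes the most unstable direction, whose components looked Gaussian and unrelated to the out-degree.

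Heuristic answers exist for related matrices. The spectral radius has been estimated by analogy with dense random matrices~\cite{TGW,RA}. For sparse directed graphs, the cavity method of Neri and Metz~\cite{NM,MN} predicts the spectral boundary and a distributional equation for the eigenvectors on it. The formulas proved below are the ones that this method suggests.

Rigorous results at bounded degree are recent. Coste bounded the second eigenvalue of the directed configuration model from above~\cite{Coste}, and Bordenave and Zhu obtained the matching lower bound from the fluctuations of long traces~\cite{BZ}. The limiting spectral law is known for directed Erd\H{o}s--R\'enyi graphs~\cite{SSS}, together with its edge~\cite{CZ}, and for regular digraphs~\cite{HH}. Each of these works treats one adjacency or transition matrix, whose spectral edge is a circle. With two pulse-widths the eigenvalue problem is nonlinear: it combines two non-commuting matrices with a relative weight that depends on the multiplier, and the edge is in general not a circle. Less is known about eigenvectors. Complete delocalization for directed Erd\H{o}s--R\'enyi graphs has been proved when the degree grows at least as a suitable power of $\ln N$~\cite{AT}, and weaker structural results hold for regular digraphs of large degree~\cite{LLTTY}. Gaussian statistics at fixed degree have been established for undirected regular graphs~\cite{BS,HHY}.

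Here we answer the three questions in the limit $N\to\infty$ at fixed in-degree. The proof has three parts. First, we show that the relevant vectors are delocalized, by deleting the equations of the neurons where they are largest. Deleting rows is a classical device for dense matrices~\cite{RV}. Second, we show that an edge mode can be reconstructed from a labelling of arbitrarily small entropy, which forces the inputs of a neuron to be independent. The counting behind this step goes back to Bowen~\cite{Bowen}, and its use for eigenvectors to Backhausz and Szegedy~\cite{BS}. Third, we show that a piece of the edge free of multipliers would make the determinant too insensitive to the rewiring of one neuron. As in Ref.~\cite{BZ}, fluctuations thus force the presence of eigenvalues, but our argument is local in the complex plane and counts no paths.

In Sec.~\ref{sec:model} we define the model. The two main theorems are stated and proved in Sec.~\ref{sec:linstab}. In Sec.~\ref{sec:app} they are applied to exponential pulses, and Sec.~\ref{sec:conclusion} lists what remains open.

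\section{Model}\label{sec:model}

The neurons $1,\dots,N$ are split into an excitatory population $V_e$ (the first $N_e$) and an inhibitory population $V_i$ (the last $N_i$). The fractions $N_p/N$, $p\in\{e,i\}$, have positive limits. Each neuron $j$ has $K=K_e+K_i$ input \emph{slots} $(j,s)$, where $K_e,K_i\ge2$ do not depend on $N$. We set $p(s)=e$ for $s\le K_e$ and $p(s)=i$ otherwise. The slot $(j,s)$ is filled by a neuron $f_s(j)$, drawn uniformly from $V_{p(s)}$, independently for all slots.

We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. The probability of having no repeated input and no self-connection is bounded away from zero. Our theorems therefore also hold when these are forbidden.

In Ref.~\cite{AUP} each neuron has a phase obeying $\dot\Phi^j=1+J\Gamma(\Phi^j)(E^j-I^j)$. The fields $E^j$ and $I^j$ are raised by incoming spikes and decay at rates $\alpha$ and $\beta$. Perturbations of a synchronous orbit of period $T$ are expressed as time shifts $\tau_e^j$, $\tau_i^j$ of the fields and $\tau^j$ of the firing time. The linearization derived in Sec.~III\,A of that paper reads
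\begin{equation}\label{eq:aup}
\begin{aligned}
\tau_p^j(n+1)&=A_p\,\tau_p^j(n)+\frac{1-A_p}{K_p}\sum_{s:\,p(s)=p}\tau^{f_s(j)}(n),\\
\tau^j(n+1)&=R\,\tau^j(n)+b_e\,\tau_e^j(n+1)+b_i\,\tau_i^j(n+1).
\end{aligned}
\end{equation}
Here $A_e=\mathrm e^{-\alpha T}$, $A_i=\mathrm e^{-\beta T}$ and, in the notation used there, $(b_e,b_i,R)=(S_e\dot E_r,\,S_i\dot I_r,\,S_\phi\dot\Phi_r)/\dot{\overline\Phi}$. Time-translation invariance gives $R+b_e+b_i=1$. The conditional exponent is $\lambda_c=T^{-1}\ln|R|$.

We study the more general recursion
\begin{equation}\label{eq:gen}
\mathbf x^j(n+1)=M\mathbf x^j(n)+\sum_{s=1}^K\frac{\mathbf h_{p(s)}}{K_{p(s)}}\,\tau^{f_s(j)}(n),
\end{equation}
where $\mathbf x^j$ has $d$ components, the last being $\tau^j$. The real matrix $M$ and the real vectors $\mathbf h_e,\mathbf h_i$ are independent of $N$. This form says that a pulse transmits only its emission time and that the one-period map is differentiable. It accommodates other phase response curves, $\alpha$-pulses and multidimensional neurons. It does not cover $\delta$-pulses whose order of arrival matters~\cite{TW}.

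The \emph{transfer function} $H_p(z)$ is the last component of $(z-M)^{-1}\mathbf h_p$. Throughout the paper we assume that neither $H_e$ nor $H_i$ vanishes identically.

\section{Linear stability analysis}\label{sec:linstab}

\subsection{General theory}

Let $L$ be the $dN\times dN$ matrix of Eq.~(\ref{eq:gen}). Perturbations that are equal for all neurons form an invariant subspace. It carries $d$ \emph{uniform multipliers}, which do not depend on the wiring and include the neutral one. We call the other $d(N-1)$ eigenvalues of $L$ the \emph{network multipliers}.

For $w=(w_e,w_i)\in\CC^2$, write $w_s=w_{p(s)}$ and define
\[
(Bv)_j=v_j-\sum_s w_s\,v_{f_s(j)},\qquad \sigma=\sum_s w_s,\qquad Q=\sum_s|w_s|^2 .
\]
These become functions of $z$ through $w_p=H_p(z)/K_p$. In particular,
\begin{equation}\label{eq:Q}
Q(z)=\frac{|H_e(z)|^2}{K_e}+\frac{|H_i(z)|^2}{K_i}.
\end{equation}
Sylvester's identity gives $\det(z-L)=\det(z-M)^N\det B(z)$. The constant vector $\one$ satisfies $B\one=(1-\sigma)\one$. Hence the network multipliers are the zeros of
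\begin{equation}\label{eq:char}
\det(z-M)^{N-1}\det\bar B(z),
\end{equation}
where $\bar B$ is the map induced by $B$ on $\CC^N/\CC\one$. Thus $z\notin\spec M$ is a network multiplier if and only if the space
\[
\mathcal E(w)=\Big\{v:\ \sum_jv_j=0,\ Bv\in\CC\one\Big\}
\]
is non-zero. We use the normalized norms $\|v\|^2=N^{-1}\sum|v_j|^2$ and $\|v\|_1=N^{-1}\sum|v_j|$. A \emph{mode} of $z$ is a vector $v\in\mathcal E(w(z))$ with $\|v\|=1$. The firing-time shifts of a non-uniform eigenvector of $L$, once centred and normalized, form a mode.

Finally, we introduce the compact set
\[
\cD=\spec M\cup\{z:\ Q(z)\ge1\},\qquad r_*=\max_{z\in\cD}|z| .
\]

\begin{theorem}\label{th:edge}
Under the assumptions of Sec.~\ref{sec:model}, for every $\varepsilon>0$, w.h.p.\ every network multiplier is within $\varepsilon$ of $\cD$, and every point of $\partial\cD$ is within $\varepsilon$ of a network multiplier. In particular, the largest modulus of a network multiplier converges in probability to $r_*$.
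\end{theorem}

The function $Q$ is subharmonic away from its poles and vanishes at infinity. So $r_*<1$ if and only if $\spec M$ lies in the open unit disc and $\max_{|z|=1}Q(z)<1$. The first condition is the stability of a single driven neuron. The second is the exact additional condition imposed by sparseness.

The \emph{neighbourhood} of radius $r$ of a neuron $j$ consists of all connections touching a neuron at undirected distance less than $r$ from $j$. Such neurons are called \emph{interior}. We record the root, the directions, the populations and the slot numbers $s$, but not the names of the neurons.

\begin{theorem}\label{th:mode}
Under the same assumptions, choose a network multiplier $z_N$ and one of its modes $v$, as arbitrary functions of the network. Suppose that $Q(z_N)\to1$ in probability and that w.h.p.\ $z_N\notin\spec M$ and $H_e(z_N)H_i(z_N)\ne0$.

(a) For every $\varepsilon>0$ there is $C$ such that w.h.p., for all $k$, the $k$th largest of the $|v_j|$ is at most $C[\ln(\mathrm eN/k)]^{1/2+\varepsilon}$.

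(b) Let $\gamma_N$ be the centred Gaussian law on $\CC\simeq\mathbb R^2$ whose covariance is the empirical covariance of the $v_j$. Let $\chi_j$ be a fixed bounded function of the neighbourhood of $j$ of a fixed radius, and let $\varphi$ be continuous with polynomial growth. Then, in probability,
\[
\frac1N\sum_j\chi_j\Big[\varphi(v_j)-\int\varphi\,d\gamma_N\Big]\to0,
\qquad
\Big(1-\sum_sw_s^2\Big)\frac1N\sum_jv_j^2\to0 .
\]
\end{theorem}

The limit law is thus the standard real Gaussian for a real mode. It is the circular complex Gaussian when $\sum_sw_s^2$ stays away from $1$. If $r_*$ exceeds the spectral radius of $M$, Theorem~\ref{th:edge} shows that a network multiplier of largest modulus satisfies $Q(z_N)\to1$.

The rest of this section contains the proofs. Constants $C$ never depend on $N$.

\subsection{Properties of the wiring}

The following properties hold w.h.p.

(P1) The out-degrees satisfy $\sum_kD_k^2\le CN$. By Cauchy--Schwarz, $N^{-1}\sum_j|v_{f_s(j)}|\le C\|v\|$ for all $v$. Hence $\|Bv\|_1\le C\|v\|$ for bounded $w$, and the preimage under $f_s$ of a set of density $a$ has density at most $C\sqrt a$.

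(P2) For each radius, the frequency in $V_p$ of each neighbourhood $\ft$ converges in probability to a number $P(\ft)$. These numbers sum to one over trees. They are the probabilities for the tree in which every neuron has its $K$ inputs and fills independent Poisson numbers of new slots. For a neuron of $V_{p(s)}$, the mean number of new slots $(j,s)$ with $j\in V_{p'}$ is $\lambda_{p',s}=\lim N_{p'}/N_{p(s)}$.

(P3) For some $c_1>0$, every set of $u\le c_1N$ neurons contains at most $6u/5$ connections. For each fixed $u$, every set of $u$ neurons contains at most $u$ connections.

Properties (P1) and (P2) are standard second-moment computations. For (P3), the expected number of sets of size $u$ violating the first claim is at most
\[
\binom Nu2^{Ku}(Cu/N)^{\lfloor6u/5\rfloor+1}\le C'^{\,u}(u/N)^{\lfloor u/5\rfloor+1},
\]
whose sum over $u\le c_1N$ tends to zero for small $c_1$. For the second claim the expected number is $O(1/N)$.

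Put $c_0=c_1/(K+1)$. Property (P3) implies the following.

(P4) If $|W|\le c_0N$, at least $|W|$ neurons outside $W$ fill exactly one slot of $W$.

Indeed, suppose that $n_1$ outside neurons fill one slot of $W$ and $n_2$ fill several. Then $2n_2\le K|W|-n_1\le\frac65(|W|+n_2)$. It follows that $K|W|-n_1\le3|W|$, and $K\ge4$.

\subsection{Delocalization}

The multiplier depends on the network, so our estimates must hold for all $w$ at once. The first lemma shows that this costs only a polynomial factor.

\begin{lemma}\label{l:net}
Let $\mathsf A(w)$ be a matrix with $N\ge3$ columns whose entries are affine in $w\in\CC^2$. The set of orthogonal projectors onto the spaces $\ker\mathsf A(w)$ contains an $N^{-3}$-net, in operator norm, with at most $N^C$ elements. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
The projector is the limit of $\eta(\eta+\mathsf A^*\mathsf A)^{-1}$ as $\eta\downarrow0$. The entries of this matrix are ratios of polynomials of degree at most $2N$ in four real variables, with a positive denominator. Compare their real and imaginary parts with all multiples of $N^{-5}$ in $[-1,1]$. By Warren's theorem~\cite{Warren}, $m\ge4$ real polynomials of degree at most $D$ in four variables have at most $(CDm)^4$ sign patterns. The comparisons therefore have at most $N^C$ outcomes, whatever $\eta$ is. Two matrices with the same outcome differ by less than $N^{-3}/2$. Taking $\eta$ small, we see that any finite $N^{-3}$-separated family of projectors has at most $N^C$ members. A maximal such family is a net.
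\end{proof}

Fix $q\in[1,2)$, let $q'$ be the conjugate exponent, and let $|w|_{q'}$ be the $\ell^{q'}$ norm of $(w_1,\dots,w_K)$. Since each weight occurs at least twice,
\begin{equation}\label{eq:wq}
|w|_{q'}\le2^{1/q'-1/2}\,Q^{1/2}.
\end{equation}
Put $\ell(m)=\ln(\mathrm eN/m)$ and define the norm
\[
\|v\|_*=\max_{S\ne\emptyset}\Big(\frac1{|S|\,\ell(|S|)}\sum_{j\in S}|v_j|^q\Big)^{1/q}\le\max_j|v_j| .
\]
If $\|v\|_*\le1$, the $k$th largest of the $|v_j|^q$ is at most $\ell(k)$. In particular all empirical moments of $v$ are bounded.

Let $F_k=\{v:\sum_jv_j=0,\ v_1=\dots=v_k=0\}$. We consider the following $O(N)$ pairs $(F,F')$ of subspaces: the pairs $(F_k,\CC\one)$ with $0\le k\le N$, and the pairs $(\CC^N,\CC\xi)$, where $\xi$ is a coordinate vector $e_j$, a Fourier vector $(\mathrm e^{2\pi\mathrm ijk/N})_j$, or the vector $((-1)^j)_j$.

\begin{lemma}\label{l:deloc}
Fix $q\in[1,2)$, $\kappa\in(0,1)$ and $C_0$. There is $C$ such that w.h.p.\ the following holds. If $|w|_{q'}\le\kappa$ and, for one of the above pairs, the space $\{v\in F:Bv\in F'\}$ has dimension at most $C_0\ln N$, then all its elements satisfy
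\[
\|v\|_*\le C\big(\|v\|+\|Bv\|_*\big).
\]
\end{lemma}

\begin{proof}
Call such vectors admissible. Fix a set $S$ of $m$ neurons and a set $I$ of slots of $S$, and put $\Theta_I(v)=(\sum_{(j,s)\in I}|v_{f_s(j)}|^q)^{1/q}$. We first show that for every $\varepsilon>0$ there is $C_1$ such that, for large $N$ and all $x\ge1$, conditionally on all slots outside $I$,
\begin{equation}\label{eq:res}
\PP\big(\text{some admissible $v$ has }\|v\|_*=1,\ \Theta_I(v)^q\ge x\big)\le N^{C_1}C_1^m\,\mathrm e^{-(1-\varepsilon)x}.
\end{equation}
An admissible vector lies in a \emph{relaxed space} $\{v\in F:Bv\in F'+\CC^S\}$ of dimension at most $m+C_0\ln N$. Relaxed spaces do not depend on the slots of $S$. Apply Lemma~\ref{l:net} to them and keep the members of the net that obey this dimension bound (projectors at distance less than one have equal rank). In each of them take an $\varepsilon'$-net of the unit ball of $\|\cdot\|_*$. In dimension $n$ this needs at most $(3/\varepsilon')^{2n}$ points. We obtain a set $\mathcal N$ of at most $N^CC^m$ vectors, independent of the slots of $S$.

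An admissible $v$ with $\|v\|_*=1$ differs from its projection onto one of the retained spaces by at most $N^{-2}$ in each coordinate. Since $\Theta_I$ is a seminorm,
\[
\Theta_I(v)\le\frac{1+N^{-2}}{1-\varepsilon'}\max_{u\in\mathcal N}\Theta_I(u)+\frac KN .
\]
For a fixed $u\in\mathcal N$, independence of the slots gives
\[
\EE\,\mathrm e^{(1-\varepsilon')\Theta_I(u)^q}\le\Big[\frac CN\sum_{k\le N}(\mathrm eN/k)^{1-\varepsilon'}\Big]^{Km}\le C'^{\,m}.
\]
Markov's inequality and a union bound, with $\varepsilon'$ small, prove Eq.~(\ref{eq:res}).

Now choose $\theta\in(1,\kappa^{-q})$, and $\varepsilon$ such that $a=(1-\varepsilon)\theta-1>0$. We must exclude, for some small $c>0$, admissible vectors with $\|v\|_*=1$ and $\|v\|+\|Bv\|_*\le c$. Write $\cM(S)=\sum_{j\in S}|v_j|^q$, and write $\Theta_S$ when $I$ contains all slots of $S$. The inequalities of H\"older and Minkowski give, for every $S$,
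\begin{equation}\label{eq:holder}
\cM(S)^{1/q}\le\kappa\,\Theta_S(v)+c\,\big(|S|\,\ell(|S|)\big)^{1/q}.
\end{equation}
Let $S$, of size $m$, attain the maximum defining $\|v\|_*$. Then $1\le\ell(m)=\cM(S)/m\le(c^2N/m)^{q/2}$, so $m\le c^2N$.

\emph{Large sets.} For small $c$, Eq.~(\ref{eq:holder}) gives $\Theta_S(v)^q\ge\theta m\ell(m)$. There are at most $\mathrm e^{m\ell(m)}$ sets of size $m$. By Eq.~(\ref{eq:res}), the case $m\ge m_0$ has probability at most
\[
N^{C_1}\sum_{m_0\le m\le c^2N}\big(C_1\mathrm e^{-a\ell(m)}\big)^m\le N^{C_1+1}\mathrm e^{-am_0\ell(m_0)/2}
\]
when $c$ is small. This tends to zero for a large constant $m_0$.

\emph{Small sets.} Suppose $m<m_0$ and let $j$ maximize $|v_j|$. Then $|v_j|^q\ge\ell(m_0)\ge\ell(1)/2$. Let $S_n$ be the set of neurons reached from $j$ by following at most $n$ inputs, and fix a large $n_0$. For $n\le n_0$, property (P3) shows that $S_{n+1}$ contains at most $|S_{n+1}|$ connections. Every neuron of $S_{n+1}\setminus\{j\}$ fills a slot of $S_n$, so there is at most one further slot, and it contributes at most $|v_j|^q$. Hence $\Theta_{S_n}(v)^q\le\cM(S_{n+1})$.

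For $S=S_n$, the last term of Eq.~(\ref{eq:holder}) is at most $c\,(2K^{n_0+1}\cM(S_n))^{1/q}$. If $c$ is small in terms of $n_0$, we obtain $\cM(S_{n+1})\ge\theta\cM(S_n)$ for all $n\le n_0$. The set $I$ of slots of $S_{n_0}$ filled from outside $S_{n_0}$ therefore satisfies
\[
\Theta_I(v)^q\ge\cM(S_{n_0+1})-\cM(S_{n_0})\ge\tfrac12(\theta-1)\theta^{n_0}\ln N .
\]
Let $u=|S_{n_0}|\le K^{n_0+1}$. There are $O(N^u)$ choices of this set, of its internally filled slots, and of the neurons filling them. Each choice has probability $O(N^{1-u})$, because at least $u-1$ slots are internal. By Eq.~(\ref{eq:res}), the total probability is
$O\big(N^{1+C_1-(1-\varepsilon)(\theta-1)\theta^{n_0}/2}\big)$.
Since $C_1$ does not depend on $n_0$, this tends to zero for large $n_0$.
\end{proof}

Unless stated otherwise, we use $q=1$, $\kappa=3/4$ and $C_0=1$. By Eq.~(\ref{eq:wq}), this covers all $w$ with $Q\le9/8$.

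\subsection{Gaussian statistics}

A \emph{labelling} $y$ assigns to each neuron a letter of a finite alphabet. Its entropy is the Shannon entropy of its empirical law. For a word $\omega=s_1\dots s_k$, put $f_\omega=f_{s_k}\circ\dots\circ f_{s_1}$ and $w_\omega=w_{s_1}\cdots w_{s_k}$. The \emph{pattern} of depth $n$ of the neuron $j$ is $\pi_j=(y_{f_\omega(j)})_{|\omega|\le n}$. A \emph{class} is the set of neurons of one population that share a pattern. Let $\nu_p$ and $\nu_p^+$ be the empirical laws, over $j\in V_p$, of $\pi_j$ and of $(\pi_{f_1(j)},\dots,\pi_{f_K(j)})$.

\begin{lemma}\label{l:entropy}
Let $\varepsilon>0$ and let $\ft$ be a tree neighbourhood. There is $h_0>0$, independent of the alphabet and of the depth, such that for each alphabet and depth, w.h.p., every labelling of entropy at most $h_0$ has the following properties.

(i) For both $p$, the total variation distance between $\nu_p^+$ and $\bigotimes_s\nu_{p(s)}$ is at most $\varepsilon$.

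(ii) If $W$ is a union of classes in the population of the root of $\ft$, at most $P(\ft)|W|+\varepsilon N$ neurons of $W$ have neighbourhood $\ft$.
\end{lemma}

\begin{proof}
Before drawing the network, assign to each neuron an arbitrary pattern of depth $n+1$. This prescribes the labels, the classes, and the class from which each slot has to be filled. Call the assignment realized if all slots are so filled. Every labelling of the network produces a realized assignment.

Fix the empirical laws of the assignment on $V_e$ and $V_i$; there are polynomially many choices. Write $\mathsf H$ for entropy and $\mathsf D_p$ for the relative entropy of $\nu_p^+$ with respect to $\bigotimes_s\nu_{p(s)}$. If the labels have entropy at most $h_0$, subadditivity and concavity of $\mathsf H$ bound the number of such assignments by
\[
\exp\Big(Nh_0+\sum_pN_p\mathsf H(\nu_p^+)\Big).
\]
Each is realized with probability $\exp(-\sum_pN_p[\mathsf H(\nu_p^+)+\mathsf D_p])$. So w.h.p.\ all realized assignments satisfy $\sum_pN_p\mathsf D_p\le2Nh_0$. Pinsker's inequality gives (i), with the bound $C\sqrt{h_0}$. Moreover, the expected number of realized assignments of entropy at most $h_0$ is at most $\mathrm e^{Nh_0+o(N)}$.

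For (ii), fix an assignment obeying this bound and condition on its being realized. The slots are then independent, each uniform in its prescribed class. For a class $\mathcal C\subset V_{p(s)}$, let $\lambda_{p,s}(\mathcal C)$ be the number of slots $(j,s)$, $j\in V_p$, prescribed to $\mathcal C$, divided by $|\mathcal C|$. Taking marginals in (i),
\[
\sum_{\mathcal C}|\mathcal C|\,|\lambda_{p,s}(\mathcal C)-\lambda_{p,s}|\le C\sqrt{h_0}\,N+o(N).
\]
Call a neuron regular if its class has at least $\sqrt N$ members and all these differences are at most $h_0^{1/4}$. At most $Ch_0^{1/4}N+o(N)$ neurons are irregular.

Explore the neighbourhood of a given neuron one interior neuron at a time, stopping as soon as it cannot be $\ft$. This takes boundedly many steps. At a regular neuron, given the past, the numbers of new slots of each type that it fills are within $Ch_0^{1/4}+o(1)$, in total variation, of the Poisson variables of (P2). Hence the probability of finding $\ft$ with a regular interior is at most $P(\ft)+C_\ft h_0^{1/4}+o(1)$.

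Interior neurons of $\ft$ have bounded degrees, so any neuron is interior to at most $C_\ft$ neighbourhoods of shape $\ft$. This has two consequences. The mean of the count in (ii) is at most $P(\ft)|W|+C_\ft h_0^{1/4}N+o(N)$, and changing one slot changes the count by at most a constant depending only on $\ft$. By the bounded differences inequality~\cite{McD}, the count exceeds its mean by $\varepsilon N/2$ with probability at most $\mathrm e^{-c_\ft\varepsilon^2N}$. The number of sets $W$ is bounded. For small $h_0$, summing over assignments proves (ii).
\end{proof}

Properties (P1)--(P4) and Lemmas~\ref{l:deloc} and~\ref{l:entropy} are needed only for countably many values of their parameters. By a diagonal argument there are sets of networks, of probability tending to one, on which each of these statements holds for all large $N$. We call these networks \emph{typical}.

\begin{lemma}\label{l:gauss}
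Consider typical networks with $N\to\infty$, weights converging to some $w$ with $Q\le1$, and vectors with $\|v\|=1$, $\|v\|_*\le C$ and $\|Bv-c_N\one\|_1\to0$. Along a subsequence, $c_N\to c$ and the empirical laws of $v$ on $V_e$ and on $V_i$ converge, with all moments, to the law of one possibly degenerate Gaussian variable $X$. It satisfies $\EE|X|^2=1$ and
\begin{equation}\label{eq:mom}
(1-\sigma)\EE X=c,\qquad(1-Q)\Var X=0,\qquad\Big(1-\sum_sw_s^2\Big)\EE(X-\EE X)^2=0 .
\end{equation}
For a uniformly chosen $j$, the value $v_j$ and the neighbourhood of $j$ of any fixed radius are asymptotically independent.
\end{lemma}

\begin{proof}
Take $j$ uniform in $V_p$. By (P1), $c_N$ is bounded and each $v_{f_\omega(j)}$ is tight. Along a subsequence, these variables and the neighbourhoods of $j$ converge jointly in law. Denote the limit law by $\PP_p$, the limit variables by $X_\omega$, and the law of $X_\emptyset$ by $\mu_p$. Moments of $v_j$ converge because $\|v\|_*\le C$. By (P1) again, $X_\omega=c+\sum_sw_sX_{\omega s}$ almost surely. Therefore, for every $n$,
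\begin{equation}\label{eq:unfold}
X_\emptyset=c\,(1+\sigma+\dots+\sigma^{n-1})+\sum_{|\omega|=n}w_\omega X_\omega .
\end{equation}

Fix a small $\eta>0$. Independently for each $\omega$, round the real and imaginary parts of $\eta X_\omega$ at random to adjacent integers, without bias. Call the result $Y_\omega$, and put $\mathbf Y=(Y_\omega)_\omega$ and $\mathbf Y_s=(Y_{s\omega})_\omega$. Since $\EE|Y_\emptyset|\le C\eta$, the entropy of the lattice variable $Y_\emptyset$ tends to zero with $\eta$. The same is true for any mixture of the two populations.

Nevertheless, $\mathbf Y$ determines $X_\emptyset$. Replace $X_\omega$ by $Y_\omega/\eta$ on the right of Eq.~(\ref{eq:unfold}). Given all the $X_\omega$, the resulting errors are centred, independent for different $n$, and of variance at most $Q^n/\eta^2\le1/\eta^2$. By the strong law of large numbers, their averages over $n$ tend to zero. Hence $X_\emptyset=\Psi(\mathbf Y)$ almost surely, with the same measurable function $\Psi$ for both populations. In the same way $X_s=\Psi(\mathbf Y_s)$.

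Now round the numbers $\eta v_j$ in the finite network, and replace all results of modulus larger than some $n_1$ by one extra letter. The empirical pattern laws of this labelling converge in probability to the corresponding marginals of $\mathbf Y$. Indeed, the rounding probabilities are continuous, most neighbourhoods are trees by (P2), and by (P1) two random neurons rarely share an ancestor at bounded depth.

Given $\varepsilon$ and $\ft$, choose $\eta$ so small that Lemma~\ref{l:entropy} applies. It then applies for every $n_1$ and every depth. Letting both grow, we find that the $\PP_p$-law of $(\mathbf Y_1,\dots,\mathbf Y_K)$ is within $\varepsilon$, in total variation, of the product of the $\PP_{p(s)}$-laws of $\mathbf Y$. Apply $\Psi$ and let $\varepsilon\to0$. We conclude that $X_1,\dots,X_K$ are independent, with laws $\mu_{p(s)}$.

In the same way, part (ii) gives $\PP_p(\ft,\ X_\emptyset\in W)\le P(\ft)\mu_p(W)$ for every Borel set $W$. Both sides have the same sum over all $\ft$ of a given radius, so equality holds.

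Both $\mu_e$ and $\mu_i$ are the law of $c+\sum_sw_sX_s$, so they coincide. Thus $X\overset{d}{=}c+\sum_sw_sX_s$ with independent copies $X_s$ of $X$, which gives Eq.~(\ref{eq:mom}). If $Q<1$, then $X$ is constant. If $Q=1$, then for every $n$ the variable $X-\EE X$ has the law of $\sum_{|\omega|=n}w_\omega(X_\omega-\EE X)$ with independent copies $X_\omega$. Here $\sum|w_\omega|^2=1$ and $|w_\omega|\le2^{-n/2}$, so $X$ is Gaussian by Lindeberg's theorem.
\end{proof}

\begin{lemma}\label{l:anti}
For all $C$ and $\varepsilon>0$ there is $\delta\in(0,1/8)$ such that the following holds in all large typical networks. Suppose that $|Q-1|\le\delta$, $\sum_jv_j=0$, $\|v\|=1$, $\|v\|_*\le C$, and $\|Bv-c\one\|_1\le\delta$ for some $c$. If the $f'_s$ are independent and uniform in $V_{p(s)}$, then for every $a\in\CC$
\[
\PP\Big(\Big|\sum_sw_sv_{f'_s}-a\Big|\le\delta\Big)\le\varepsilon .
\]
\end{lemma}

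\begin{proof}
Otherwise there are counterexamples with $\delta\to0$ and $N\to\infty$. By Lemma~\ref{l:gauss}, along a subsequence the sum converges in law to a Gaussian of variance one. This limit would have an atom.
\end{proof}

\subsection{Confinement of the spectrum and structure of the edge modes}

Suppose that $\mathcal E(w)\ne0$ and $Q\le9/8$. The dimension of $\mathcal E(w)\cap F_k$ decreases to zero in steps of at most one, so this space is a line for some $k$. Let $v$ span it, with $\|v\|=1$. Then $Bv=c\one$ with $|c|\le C$ by (P1), and Lemma~\ref{l:deloc} gives $\|v\|_*\le C$. We call $v$ the \emph{selected} vector.

\begin{proof}[Proof of the first half of Theorem~\ref{th:edge}]
At distance at least $\varepsilon$ from $\cD$ we have $Q\le1-\delta$ for some $\delta>0$. Suppose that arbitrarily large typical networks have a network multiplier there. Lemma~\ref{l:gauss}, applied to the selected vectors, gives $\Var X=0$. But these vectors are centred and normalized, so $\Var X=1$.
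\end{proof}

To treat every mode, and not only the selected one, we need a bound on multiplicities.

\begin{lemma}\label{l:dim}
There are $\delta>0$ and $C_0$ such that w.h.p.\ $\dim\mathcal E(w)\le C_0\ln N$ whenever $|Q-1|\le\delta$ and $w_ew_i\ne0$.
\end{lemma}

\begin{proof}
Take $\delta$ from Lemma~\ref{l:anti}, with $\varepsilon=c_0/4$ and with the constant bounding the selected vectors. Put $m=\lceil C_0\ln N\rceil$. Let $\mathcal B$ be the event that the network is typical and that $\dim\mathcal E(w)\ge m$ for some $w$ as in the statement. On $\mathcal B$, fix such a $w$.

By the rank--nullity theorem for the matrix $(B,\one)$, the space $\mathcal Y=\{y:y^{\mathsf T}B=0,\ y^{\mathsf T}\one=0\}$ has the same dimension as $\mathcal E(w)$. A non-zero $y\in\mathcal Y$ has more than $c_0N$ non-zero entries. Otherwise (P4), applied to its support, gives a $k$ for which $(y^{\mathsf T}B)_k$ consists of one non-zero term.

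Draw $m$ independent uniform neurons, forming $S$. At each draw there is a non-zero $y\in\mathcal Y$ vanishing on the previous ones. So, with probability at least $c_0^m$, the neurons are distinct and the restriction $\mathcal Y\to\CC^S$ is onto. In that case the equations $(Bv)_j=c$ for $j\in S$ follow from the other ones. The selected vector $v$ then spans a relaxed space $\{v\in F_k:Bv\in\CC\one+\CC^S\}$.

Condition on $S$ and on the slots outside $S$. Lemma~\ref{l:net}, together with grids of mesh $1/N$ for $w$, for $c$ and for the phase of $v$, gives a list of at most $N^C$ triples $(u,w',c')$, with $C$ independent of $C_0$. In the situation just described, one of them approximates $(v,w,c)$ within $O(N^{-1}\ln N)$ in every coordinate. For that triple, all the $m$ events
\[
\Big|u_j-c'-\sum_sw'_su_{f_s(j)}\Big|\le\delta/2,\qquad j\in S,
\]
occur. By Lemma~\ref{l:anti} applied to $v$, each has conditional probability at most $\varepsilon$. Discard from the list the triples lacking this last property; this does not involve the slots of $S$. For each remaining triple the $m$ events are independent. Hence $\PP(\mathcal B)\,c_0^m\le N^C\varepsilon^m$, and $\PP(\mathcal B)\to0$ if $C_0>C$.
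\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mode}]
Take $q<2$ close to $2$. By Eq.~(\ref{eq:wq}), w.h.p.\ $|w|_{q'}\le\kappa$ for some $\kappa<1$. Lemma~\ref{l:dim} allows us to apply Lemma~\ref{l:deloc} to the pair $(F_0,\CC\one)$. Since $Bv=c\one$ with $|c|\le C$, this proves (a).

If (b) failed, it would fail by a fixed amount along a sequence of typical networks with $Q(z_N)\to1$ and $\|v\|_*\le C$. This contradicts Lemma~\ref{l:gauss}, in which $\EE X=0$ and the empirical covariances converge to that of $X$.
\end{proof}

\subsection{The multipliers reach the whole edge}

We now prove the second half of Theorem~\ref{th:edge}. Poles of $H_e$ and $H_i$ are interior to $\cD$. A point of $\partial\cD\cap\spec M$ is therefore not a pole, and by Eq.~(\ref{eq:char}) it is itself a network multiplier.

At the other points of $\partial\cD$ we have $Q=1$. The function $Q$ is subharmonic and nowhere locally constant, so it takes values above $1$, as well as below $1$, arbitrarily close to such a point. In particular these points are not isolated in $\partial\cD$. We may thus ignore the finite set
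\[
Z=\spec M\cup\{H_eH_i=0\}\cup\{\sigma=1\}.
\]
Given $z_0\in\partial\cD\setminus Z$, take a point outside $\cD$ close to $z_0$, and let $z_1$ be a nearest point to it in $\cD$. Then $z_1$ is close to $z_0$ and lies on the boundary of an open disc $O$ disjoint from $\cD$.

Let $U$ be a small open disc centred at $z_1$, whose closure avoids $Z$ and on which $Q\le9/8$. Let $\cG$ be the event that $\det B(z)$ has no zero in $U$. Since $\partial\cD$ is compact, it suffices to prove that $\PP(\cG)\to0$.

Write $G=B^{-1}$, let $G_j=Ge_j$ be its $j$th column, and put $u^j=G_j/\|G_j\|$. This vector spans the kernel of the rows of $B$ other than the $j$th. Up to a phase it is therefore determined by those rows (we set $u^j=0$ if their kernel is not a line). Consequently
\begin{equation}\label{eq:fresh}
\EE\,|u^j_{f_s(j)}|^2\le C .
\end{equation}
In Steps 1 and 2, $j$ is a uniformly chosen neuron. Primes refer to the network in which its inputs are replaced by new independent ones $f'_s$. Equation~(\ref{eq:fresh}) also holds for $f'_s$, and
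\begin{equation}\label{eq:ratio}
\frac{\det B'}{\det B}=G_{jj}-\sum_sw_sG_{f'_s,j}=1+\|G_j\|\sum_sw_s\big(u^j_{f_s(j)}-u^j_{f'_s}\big).
\end{equation}

\medskip\noindent\emph{Step 1. There is a fixed disc $U_1$ centred at $z_1$ such that, on $\cG\cap\cG'$ and outside an event of vanishing probability, $|\det B'/\det B-1|\le2N^{-1/8}$ throughout $U_1$.}

Fix a compact subset of $O\cap U$. In large typical networks $B$ is invertible there, by the first half of the theorem and because $\sigma\ne1$. Moreover $\|G\xi\|\le C$ there for all Fourier vectors $\xi$. Otherwise we could take $v=G\xi/\|G\xi\|$ with $Bv\to0$ uniformly. Lemmas~\ref{l:deloc} and~\ref{l:gauss} would give $\EE X=\Var X=0$, contradicting $\EE|X|^2=1$.

By Parseval's identity, the average of $\|G_j\|^2$ over $j$ is thus at most $C/N$. By Eqs.~(\ref{eq:fresh}) and~(\ref{eq:ratio}) and Cauchy--Schwarz, the area integral of $|\det B'/\det B-1|$ over the compact set is $O(N^{-1/2})$ in probability. The ratio is holomorphic. So, on any given compact subset of $O\cap U$, it is w.h.p.\ within $N^{-1/3}$ of $1$.

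The ratio equals $\det(z-L')/\det(z-L)$. On $\cG\cap\cG'$ these polynomials of degree $dN$ have no zeros in $U$. Let $\Lambda$ be the logarithm of the ratio, in the branch which is small on the given compact set; we may take this set convex. On the disc of half the radius of $U$ we have $|d\Lambda/dz|\le CN$, hence $|\Lambda|\le CN$. The subharmonic function
\[
\psi=\max\{0,\ \tfrac14+\ln|\Lambda|/\ln N\}
\]
is therefore at most $2$ on that disc, and it vanishes on the given compact set.

Every small circle centred at $z_1$ has a closed arc of one third of its length inside $O$. At half the radius, the normalized Poisson kernel is at least $1/3$. If $\psi=0$ on the arc, halving the radius thus reduces the maximum of $\psi$ at least by the factor $8/9$. After $24$ halvings $\psi\le1/8$, that is, $|\Lambda|\le N^{-1/8}$. Only finitely many arcs were used, which proves the claim.

\medskip\noindent\emph{Step 2. For every $\varepsilon>0$, every fixed $z$ close enough to $z_1$ satisfies, for all $t>0$,}
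\begin{equation}\label{eq:step2}
\limsup_N\ \PP\big(\cG,\ \|G_j\|\ge t\big)\le\sqrt\varepsilon .
\end{equation}

Call this event $\mathcal S$. Suppose that it occurs in a large typical network, and write $u=u^j$. Then $Bu=\zeta e_j$ with $\zeta=1/\|G_j\|\le1/t$. So $\|Bu\|_*\to0$, and Lemma~\ref{l:deloc} gives $\|u\|_*\le C$. Let $\bar u$ be the mean of $u$. The identity $(1-\sigma)\bar u\one=Bu-B(u-\bar u\one)$ and (P1) show that $\|u-\bar u\one\|\ge1/C$. These constants depend neither on $t$ nor on $z\in U$. Hence, for $z\in U_1$ close enough to $z_1$, Lemma~\ref{l:anti} applies to the centred and normalized version of $u$.

By Eq.~(\ref{eq:ratio}), the ratio of determinants is $\zeta'/\zeta$, where $\zeta'=u_j-\sum_sw_su_{f'_s}$. By Step 1, up to an event of vanishing probability, $\cG'$ forces $|\zeta'-\zeta|\le2N^{-1/8}/t$. By Lemma~\ref{l:anti}, this has probability at most $\varepsilon$ given $j$ and the original network. Thus $\PP(\mathcal S\cap\mathcal S')\le\varepsilon+o(1)$. Given $j$ and the other rows, $\mathcal S$ and $\mathcal S'$ are independent and equally likely. So $\PP(\mathcal S)^2\le\PP(\mathcal S\cap\mathcal S')$, which proves Eq.~(\ref{eq:step2}).

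\medskip\noindent\emph{Step 3. Fix $z\in U$ with $Q(z)>1$, and let $n(t)$ be the number of neurons with $\|G_j\|\ge t$. For every $\varepsilon>0$ there is $t>0$ such that $\limsup_N\PP(\cG,\ n(t)<tN)\le\varepsilon$.}

Otherwise, along a subsequence, there are $t_N\to0$ such that the events $\mathcal A=\cG\cap\{n(t_N)<t_NN\}$ have probability at least $\varepsilon$. The estimates in this step hold in probability on $\mathcal A$. Let $\xi_j=(-1)^j$ and $v=aG\xi$, where $a>0$ is chosen so that $\|v\|=1$. Then $a\le C$ by (P1), and $\|v\|_*\le C$ by Lemma~\ref{l:deloc}.

Fix $m$ and $p$, and let $S$ consist of $m$ independent uniform neurons of $V_p$. They are distinct w.h.p., and $\|G_k\|\to0$ for $k\in S$. The entries $u^k_l$ are tight when $l\in S\setminus\{k\}$ or when $l$ is an input of a neuron of $S$. For the inputs of $k$ this is Eq.~(\ref{eq:fresh}). In the other cases it follows from the random choice of $S$ and from (P1). The corresponding entries $G_{lk}$ therefore tend to zero. Since $G_{kk}=1+\sum_sw_sG_{f_s(k),k}$, the submatrix $G_{SS}$ tends to the identity. The entries of $v$ on $S$ and on its inputs are tight as well.

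It follows that the vector
\[
\tilde v=v-\sum_{k\in S}\big(G_{SS}^{-1}v_S\big)_k\,G_k
\]
differs from $v$ by $o(1)$, both in norm and at the inputs of $S$. It vanishes on $S$ and solves $B\tilde v=a\xi$ outside $S$. This system has a unique solution, because $\det B_{S^cS^c}=\det B\,\det G_{SS}\ne0$. Hence $\hat v=\tilde v/\|\tilde v\|$ and $\hat a=a/\|\tilde v\|$ are functions of $S$ and of the rows outside $S$ only. For $j\in S$,
\[
v_j=a\xi_j+\sum_sw_sv_{f_s(j)}=\hat a\,\xi_j+\sum_sw_s\hat v_{f_s(j)}+o(1).
\]
Given $S$ and the other rows, the $m$ sums on the right are independent.

Let $\mu_p$ be the empirical law of $v$ on $V_p$. Average a bounded Lipschitz function $\varphi$ of both sides over $j\in S$. Up to $o(1)$ and to errors of mean square $O(1/m)$, the two averages are
\[
\int\varphi\,d\mu_p\qquad\text{and}\qquad\EE\,\varphi\Big(a\Xi+\sum_sw_sX_s\Big),
\]
where $\Xi$ is a fair sign, $X_s$ has law $\mu_{p(s)}$, and all are independent. These two quantities do not depend on $m$. Their difference therefore tends to zero in probability on $\mathcal A$.

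Using a countable determining family of functions $\varphi$, we can choose typical networks in $\mathcal A$ along which all these differences vanish, and $a$, $\mu_e$, $\mu_i$ converge. The two limit laws coincide. They describe a variable with $\EE|X|^2=1$ and $X\overset d=a\Xi+\sum_sw_sX_s$. Then $\Var X=a^2+Q\Var X$ and $\EE X=\sigma\EE X$. Since $Q>1$ and $\sigma\ne1$, we get $X=0$, a contradiction.

\medskip\noindent\emph{Step 4. For every $t>0$ there is $t'>0$ such that, in large typical networks with $B$ invertible, $n(t)\ge tN$ implies $n(t')\ge c_0N$.}

The identity $GB=1$ reads
\[
G_k=e_k+\sum_{(j,s):\,f_s(j)=k}w_sG_j .
\]
Let $W=\{j:\|G_j\|\ge t_1\}$, and suppose that $tN\le|W|\le c_0N$. Fewer than $tN/2$ neurons have out-degree above $D=2K/t$. By (P4), at least $|W|/2$ of these equations therefore contain exactly one term from $W$ and at most $D$ other columns. All coefficients have modulus at most one, and $\|e_k\|\to0$. In each such equation, some column outside $W$ thus has norm at least $t_1\min_p|w_p|/(2D)$. A column occurs in at most $K+1$ equations. Lowering the threshold by a constant factor thus multiplies $|W|$ by at least $1+1/(2K+2)$. Starting from $t_1=t$, a bounded number of such steps proves the claim.

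\medskip
To conclude, fix $\varepsilon>0$, and choose $z$ with $Q(z)>1$ so close to $z_1$ that Step 2 applies. Take $t$ from Step 3 and $t'$ from Step 4. By Markov's inequality and Eq.~(\ref{eq:step2}),
\[
\limsup_N\PP(\cG)\le\varepsilon+\limsup_N\PP\big(\cG,\ n(t')\ge c_0N\big)\le\varepsilon+\sqrt\varepsilon/c_0 .
\]
Since $\varepsilon$ is arbitrary, Theorem~\ref{th:edge} is proved.\hfill$\square$

\section{Application}\label{sec:app}

We return to Eq.~(\ref{eq:aup}), with $b_eb_i\ne0$. The eigenvalues of $M$ are $A_e$, $A_i$ and $R$, and
\[
H_p(z)=\frac{b_p(1-A_p)\,z}{(z-A_p)(z-R)} .
\]
The uniform multipliers are $1$ and the two roots of
\begin{equation}\label{eq:unif}
z^2-\big[A_e(1-b_e)+A_i(1-b_i)\big]z+RA_eA_i=0 .
\end{equation}
Let $\lambda_M$ be $T^{-1}$ times the logarithm of the largest modulus of a network multiplier, and define $\rho_\pm>0$ by
\[
\rho_+^2=\frac{b_e^2}{K_e}+\frac{b_i^2}{K_i},\qquad
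\rho_-^2=\frac{b_e^2}{K_e}\tanh^2\frac{\alpha T}2+\frac{b_i^2}{K_i}\tanh^2\frac{\beta T}2 .
\]

\begin{corollary}\label{c:exp}
For Eq.~(\ref{eq:aup}) with $K_e,K_i\ge2$ and $b_eb_i\ne0$, we have $\lambda_M\to T^{-1}\ln r_*$ in probability, where $r_*$ is the largest modulus of a real solution of
\[
(x-R)^2=x^2\sum_{p}\frac{b_p^2(1-A_p)^2}{K_p(x-A_p)^2}.
\]
The limit is negative if and only if
\begin{equation}\label{eq:crit}
-1+\rho_-<R<1-\rho_+ .
\end{equation}
Theorem~\ref{th:mode} applies to every mode of a network multiplier of largest modulus.
\end{corollary}

\begin{proof}
The non-zero eigenvalues of $M$ are poles of $Q$, so $r_*$ exceeds the spectral radius of $M$. Consider a circle centred at the origin and enclosing $\spec M$. On it, each term of Eq.~(\ref{eq:Q}) is a product of reciprocals of positive affine functions of $\cos(\arg z)$. Each term is thus log-convex in this variable, and $Q$ is maximal on the real axis. This gives the formula for $r_*$. It also reduces $r_*<1$ to the conditions $|R|<1$, $Q(1)<1$ and $Q(-1)<1$, which are Eq.~(\ref{eq:crit}). Finally, $H_eH_i$ can vanish only at $z=0$, so the leading multiplier satisfies the hypotheses of Theorem~\ref{th:mode}.
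\end{proof}

The synchronous state of a large network is therefore w.h.p.\ linearly stable if Eq.~(\ref{eq:crit}) holds and the roots of Eq.~(\ref{eq:unif}) lie inside the unit circle. It is w.h.p.\ unstable if one of these conditions is strictly violated. The conditional exponent alone would predict the larger interval $-1<R<1$.

The corollary also answers the question about the most unstable direction. By Theorem~\ref{th:mode}(b), its components have the same Gaussian law among the neurons of any given out-degree, or of any other local wiring of positive frequency. By Theorem~\ref{th:mode}(a), any set of $o(N)$ neurons carries a vanishing share of its norm. This includes the neurons lying on closed loops of bounded length.

\subsection{Short pulses}

The short-pulse reduction of Ref.~\cite{AUP} amounts to setting $A_e=A_i=0$ in Eq.~(\ref{eq:aup}). Then $H_p=b_p/(z-R)$, and the roots of Eq.~(\ref{eq:unif}) vanish. Apart from the origin, $\cD$ is the disc of centre $R$ and radius $\rho_+$. Theorem~\ref{th:edge} gives
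\begin{equation}\label{eq:short}
\lambda_M\to\frac1T\ln\big(|R|+\rho_+\big),
\end{equation}
and Theorem~\ref{th:mode} again applies to the leading mode.

The limit always exceeds $\lambda_c$, and it remains finite at the superstable point $R=0$, where $\lambda_c=-\infty$. Suppose that $R$ crosses zero with non-zero slope as $\beta$ varies, while $\rho_+$ and $T$ are differentiable. Then the slope of the limit jumps by $2|dR/d\beta|/(T\rho_+)$. In the reduced model, the singularity suggested by the simulations near $\beta=107$ is thus a true corner of the limiting exponent.

As an illustration, take the parameters of Ref.~\cite{AUP} with $K_e=800$, $K_i=200$, $\alpha=100$ and $\beta=107$. A rough evaluation of the single-neuron coefficients gives $R\approx0$, $b_e\approx-13$ and $b_i\approx14$, so that $\rho_+\approx1.1$. This agrees with the weak instability observed there. Excitation and inhibition nearly cancel in $b_e+b_i$, but their contributions add in $\rho_+^2$. Finally, the limiting edge is a circle for every $\beta$. The funnel-like outline reported at $K/N=0.1$ therefore cannot persist when $N\to\infty$ at fixed $K$.

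\section{Conclusions and open problems}\label{sec:conclusion}

For large random networks with fixed in-degrees $K_e,K_i\ge2$, whose linearization has the form of Eq.~(\ref{eq:gen}), the linear stability of synchrony is decided by single-neuron quantities. The entire effect of the random wiring on the threshold is contained in the function $Q$ of Eq.~(\ref{eq:Q}). For exponential pulses, the leading non-uniform perturbation is spread over the whole network, and no local feature of the wiring predicts where it is large.

Several questions remain. Our arguments use compactness and give no rate of convergence. They locate the edge of the spectrum but do not give the density of multipliers inside it. The case $K_p=1$ is not covered, since Eq.~(\ref{eq:wq}) then fails. Finally, the results concern infinitesimal perturbations; they do not determine the basin of the synchronous state, nor the regime that replaces it when Eq.~(\ref{eq:crit}) is violated.

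\end{document}
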